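# Greedy Optimization over Density Matrices: Dimension-Free Rates and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Jones' greedy algorithm for approximating a density matrix $\rho$ by a mixture $w$ of atoms from an arbitrary dictionary of density matrices. The error after $k\ge2m$ steps is measured against the best mixture of $m$ atoms. For a Petz divergence with a continuous operator convex generator $\varphi$ on $[0,\infty)$, exact steps give error at most $48R(m/k)$ plus $(2m/k)^2$ times the positive part of the initial error. Here $R$ is an explicit function determined by $\varphi$ alone. For every bounded divergence of this kind and every constant $C\ge1$, no polynomial-time algorithm using $Cm$ atoms can guarantee error below $R(1/C)/84$, unless P = NP. In this sense the optimal rate for maximizing $\operatorname{tr}w^p\rho^{1-p}$, $0<p<1$, is $(m/k)^p$, although commuting matrices allow $O(m/k)$. For the trace distance, Jones' algorithm on a smoothed objective has error at most $12\sqrt{m/k}$, and this order is optimal in the same sense. We also show that the Frank-Wolfe algorithm has no dimension-free rate for any of these Petz divergences with non-affine $\varphi$.

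## 1 Introduction

Consider fitting a mixture to a target,
$$\min_{w\in W}f(w),$$
where $W$ is the convex hull of a set $S$ of $n\times n$ density matrices (positive semidefinite, trace one), and $f$ measures the discrepancy between $w$ and a target density matrix $\rho$. Diagonal matrices give mixture approximation of a probability distribution. General matrices arise when a covariance is decomposed into known sources, or a quantum state is approximated by simpler states. Let $W_m$ be the set of mixtures of at most $m$ atoms. We look for a sparse mixture that is nearly as good as the best element of $W_m$.

There are two classical ways to add one atom at a time. The algorithm of Jones (1992) minimizes
$$f((1-\eta)w_k+\eta d)$$
over $\eta\in[0,1]$ and $d\in S$. The Frank-Wolfe (FW) algorithm (Frank and Wolfe, 1956) picks the atom minimizing $\langle\nabla f(w_k),d\rangle$. Both have error $O(1/k)$ with a constant proportional to the curvature of $f$ (Zhang, 2003; Jaggi, 2013). Ye and Bartlett (2017) proved that their approximate versions are equivalent under bounded curvature. They asked whether additional assumptions make Jones' algorithm faster, and called for complexity lower bounds. For the usual divergences, the curvature can be infinite or grow with $n$, so this theory gives no uniform guarantee.

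In this paper, we first treat the divergences of Petz (1986), with generators finite at zero. We bound the error of Jones' algorithm in terms of $m/k$, the generator and the initial error (Theorem 1). For the relative entropy $D(w\|\rho)$ with $\rho\succ0$, the rate is $O(m/k)$. FW has no such guarantee, even for $m=1$. We then treat the trace distance, which is nonsmooth, and obtain the rate $\sqrt{m/k}$ after smoothing (Theorem 2).

Finally, assuming P ≠ NP, we show that the rates for the trace distance and for every bounded Petz divergence are optimal among polynomial-time algorithms (Theorem 3). Under the same assumption, for $D(\rho\|w)$ no polynomial-time guarantee tends to zero with $m/k$, even if $0\le f\le1$ on $W$.

For probability densities, Li and Barron (1999) proved a $1/k$ rate in Kullback-Leibler divergence, with a constant depending on a bound on density ratios. Chong et al. (2024) modified the divergence to allow vanishing densities. Campbell and Li (2019) showed that gradient-based mixture fitting can degenerate, and gave a greedy scheme on square roots of densities. Other comparisons with sparse solutions involve a condition number (Natarajan, 1995; Shalev-Shwartz et al., 2010). Spectral sparsification uses a number of terms proportional to $n$ (de Carli Silva et al., 2016).

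The closest work is that of Bhaskara et al. (2015). For a nonnegative linear system with an $m$-sparse nonnegative solution, they obtain relative $\ell_1$ error $\epsilon$ with $O(m/\epsilon^3)$ columns. They conjecture that $m/\epsilon^2$ is the right order up to logarithmic factors. Theorem 2 gives $O(m/\epsilon^2)$ for noncommuting matrices, whether or not the target is near a sparse mixture.

Like them, we add up the gains of the $m$ comparison atoms, an idea from submodular maximization (Nemhauser et al., 1978). In the diagonal case this works because atoms have diminishing returns. That property fails for matrices. Take $\rho=\operatorname{diag}(1,0)$ and the two projections onto $(\sqrt x,\pm\sqrt{1-x})$. Each has $\operatorname{tr}w^p\rho^{1-p}=x$, while their average has the much larger value $x^p$. Lemmas 2 and 5 replace diminishing returns, and this example underlies the lower bounds.

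## 2 Approximate Greedy Optimization of Petz Divergences

We use the following version of Jones' algorithm, which is the one in Zhang (2003).

> **Algorithm 1: Approximate Jones' algorithm with line search**
>
> Start from any $w_0\in S$. For $k=0,1,2,\dots$, find $(\eta_k,d_k)\in[0,1]\times S$ such that $w_{k+1}=(1-\eta_k)w_k+\eta_kd_k$ satisfies
> $$f(w_{k+1})\le\inf_{\eta\in[0,1],\,d\in S}f((1-\eta)w_k+\eta d)+\epsilon_k .$$

Thus $w_k\in W_{k+1}$. We write $\bar\epsilon_k=\sum_{i<k}\epsilon_i$, and call a run *exact* if all $\epsilon_i=0$.

### 2.1 Assumptions

Let $\varphi:[0,\infty)\to\mathbb R$ be continuous and operator convex, and let $\varphi'(\infty)=\lim_{x\to\infty}\varphi(x)/x$. Given spectral decompositions $w=\sum_\mu\mu P_\mu$ and $\rho=\sum_\lambda\lambda Q_\lambda$, the Petz divergence is
$$f(w)=\sum_{\mu,\lambda}\lambda\,\varphi(\mu/\lambda)\operatorname{tr}P_\mu Q_\lambda,\qquad\text{where }0\cdot\varphi(\mu/0):=\mu\varphi'(\infty).$$
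Adding an affine function to $\varphi$ changes $f$ by a constant. We call the divergence *bounded* if $\varphi'(\infty)<\infty$, and then put $B=\varphi(0)+\varphi'(\infty)-\varphi(1)$. Otherwise we assume $\rho\succ0$. Nothing is assumed about $S$.

Define
$$\gamma(x)=\varphi'(x)-\frac{\varphi(x)-\varphi(0)}{x},\qquad M(t)=\sup_{x\ge t}\gamma(x),\qquad R(t)=tM(t).$$
The function $M$ takes the place of the curvature. Here are two examples.

| $\varphi(x)$ | $f(w)$ | $R(t)$ |
|---|---|---|
| $-x^p$, $0<p<1$ | $-\operatorname{tr}w^p\rho^{1-p}$ | $(1-p)t^p$ |
| $x\ln x$ | $D(w\Vert\rho)=\operatorname{tr}w(\ln w-\ln\rho)$ | $t$ |

Our upper bound is vacuous when $M=\infty$, so in Sections 2.1–2.3 we assume that $M$ is finite. This always holds for bounded divergences. Below, $\|\cdot\|$ is the Frobenius norm and $X^\dagger$ is the adjoint.

We need two known representations. The second goes back to Pusz and Woronowicz (1975) and Kosaki (1986).

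**Lemma 1.** *Let $\rho\succ0$, and for $s>0$ let $g_s(w)=\sum_{\mu,\lambda}\frac{\mu s\lambda}{\mu+s\lambda}\operatorname{tr}P_\mu Q_\lambda$.*

*(a) (Integral representation) There is a positive measure $\nu$ on $(0,\infty)$ such that*
$$\gamma(x)=\int\frac{xs}{(x+s)^2}\,d\nu(s),\qquad f(w)-f(w')=\int\big(g_s(w')-g_s(w)\big)\,d\nu(s).$$
*In the bounded case, $B=\int\frac s{1+s}\,d\nu(s)$.*

*(b) (Variational formula) We have*
$$g_s(w)=\min_X\ \operatorname{tr}X^\dagger wX+s\|(I-X)\rho^{1/2}\|^2,$$
*with minimizer $Z_s(w)=\sum_{\mu,\lambda}\frac{s\lambda}{\mu+s\lambda}P_\mu Q_\lambda$. In particular, $g_s$ is concave and $0\le g_s\le s/(1+s)$.*

*Proof.* (a) By Hiai et al. (2011, Theorem 8.1), every continuous operator convex function on $[0,\infty)$ can be written as
$$\varphi(x)=\varphi(0)+c_1x+c_2x^2+\int\Big(\frac{xs}{1+s}-\frac{xs}{x+s}\Big)d\nu(s),$$
with $c_2\ge0$ and $\int s(1+s)^{-2}d\nu<\infty$. Hence $\gamma(x)=c_2x+\int xs(x+s)^{-2}d\nu$. Finiteness of either $M$ or $\varphi'(\infty)$ forces $c_2=0$. Substitution in the definition of $f$ gives the second identity. Finally, $\varphi'(\infty)=c_1+\int\frac s{1+s}d\nu$ and $\varphi(1)=\varphi(0)+c_1$. This gives the formula for $B$, and also $\gamma(x)\le B/\min(x,1)$.

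(b) The blocks $X_{\mu\lambda}=P_\mu XQ_\lambda$ are orthogonal, and the objective is the sum of the terms $\mu\|X_{\mu\lambda}\|^2+s\lambda\|P_\mu Q_\lambda-X_{\mu\lambda}\|^2$. Minimize each term. For the upper bound take $X=\frac s{1+s}I$. ∎

For a bounded divergence, inequalities between values of $f$ extend from $\rho\succ0$ to singular $\rho$. Indeed, apply $A\mapsto(1-\delta)A+\delta I/n$ to every density matrix involved. This map preserves mixtures and spectral projections, and $\lambda\varphi(\mu/\lambda)$ is continuous on $[0,\infty)^2$, so we may let $\delta\to0$. In particular, any two values of $f$ differ by at most $B$.

### 2.2 A One-Step Inequality

Fix a comparison point $w^*=\sum_{j=1}^m\alpha_ja_j\in W_m$, with $a_j\in S$ and zero weights allowed. For $w\in W$ and $t\in(0,1]$, consider the $m$ candidate steps
$$w^{(j)}=(1-t\alpha_j)w+t\alpha_ja_j .$$
We will use only that $0\preceq\alpha_ja_j\preceq w^*$ and that these matrices sum to $w^*$. The main estimate is the following.

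**Lemma 2.** *If $\rho\succ0$ and $0\preceq A\preceq w$, then*
$$\int_{s>t}\|AZ_s(w)(s\rho)^{-1/2}\|^2\,d\nu(s)\le2M(t)\operatorname{tr}A .$$

*Proof.* Let $\kappa(u)=1/(2\cosh(u/2))$ and
$$K_s=w^{1/2}Z_s(w)(s\rho)^{-1/2}=\sum_{\mu>0,\,\lambda}\kappa\big(\ln(\mu/\lambda)-\ln s\big)P_\mu Q_\lambda .$$
Since $A\preceq w$, we have $A^{1/2}=Gw^{1/2}$ for a contraction $G$. The integrand is therefore $\|A^{1/2}GK_s\|^2$, and it suffices to prove
$$\int_{s>t}K_sK_s^\dagger\,d\nu(s)\preceq2M(t)I. \tag{1}$$

We use Fourier analysis in the logarithm of the eigenvalues, as is common for matrix means (Hiai and Kosaki, 1999). The function $\kappa^2$ is the logistic probability density. The Fourier transforms of $\kappa$ and $\kappa^2$ are $\pi/\cosh\pi\xi$ and $\pi\xi/\sinh\pi\xi$. Thus $\kappa=\kappa^2*b$, where the real function $b\in L^2(\mathbb R)$ has transform $\tanh(\pi\xi)/\xi$. By Plancherel's theorem,
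$$\int b^2\le\frac1{2\pi}\int\min(\pi^2,\xi^{-2})\,d\xi=2 .$$

Put $N_u=\sum_{\mu>0,\lambda}b(\ln(\mu/\lambda)-u)P_\mu Q_\lambda$. Then $K_s=\int\kappa^2(u-\ln s)N_u\,du$. Jensen's inequality, applied to $\|K_s^\dagger z\|^2$ for each vector $z$, gives
$$K_sK_s^\dagger\preceq\int\kappa^2(u-\ln s)N_uN_u^\dagger\,du. \tag{2}$$
With $x=e^u$ we have
$$\int_{s>t}\kappa^2(u-\ln s)\,d\nu(s)=\int_{s>t}\frac{xs}{(x+s)^2}\,d\nu(s)\le M(t). \tag{3}$$
For $x\ge t$ this follows from Lemma 1(a). For $x<t$ it follows because the integrand increases with $x$ on $(0,t]$. Finally,
$$\int N_uN_u^\dagger\,du=\sum_{\mu,\mu'>0}\sum_\lambda\Big(\int b\big(\ln\tfrac\mu\lambda-u\big)\,b\big(\ln\tfrac{\mu'}\lambda-u\big)du\Big)P_\mu Q_\lambda P_{\mu'} .$$
The scalar integral does not depend on $\lambda$. Since $\sum_\lambda Q_\lambda=I$, only the terms with $\mu=\mu'$ survive, and the sum is at most $2I$. Together with (2) and (3), this proves (1). ∎

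**Lemma 3.** *For all $w\in W$ and $t\in(0,1]$,*
$$\sum_{j=1}^m\big(f(w^{(j)})-f(w)\big)\le-t\big(f(w)-f(w^*)\big)+12t^2M(t).$$

*Proof.* We may assume $\rho\succ0$. Let
$$\Delta_s=t\big(g_s(w^*)-g_s(w)\big)-\sum_j\big(g_s(w^{(j)})-g_s(w)\big).$$
By Lemma 1(a), we must show $\int\Delta_s\,d\nu\le12t^2M(t)$.

*Small $s$.* Concavity and nonnegativity give $g_s(w^{(j)})\ge(1-t\alpha_j)g_s(w)$. Hence $\Delta_s\le tg_s(w^*)\le ts$. For $s\le t$ we have $ts\le4t^2\cdot ts/(t+s)^2$, so
$$\int_{s\le t}\Delta_s\,d\nu\le4t^2\gamma(t)\le4t^2M(t).$$

*Large $s$.* Fix $s$, and write $r=s\rho$, $Z=Z_s(w)$ and $Z'=Z_s(w^*)$. Define
$$U=wZr^{-1/2},\qquad V_j=\alpha_ja_jZ'r^{-1/2},\qquad V=\sum_jV_j,$$
and let $\ell(A,Z)=2\operatorname{Re}\operatorname{tr}AZ-\operatorname{tr}Z^\dagger AZ$, which is linear in $A$. For $z=s\lambda/(\mu+s\lambda)$ we have $2\mu z-\mu z^2-\mu^2z^2/(s\lambda)=\mu z$. Summing over blocks gives
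$$g_s(w)=\ell(w,Z)-\|U\|^2,\qquad g_s(w^*)=\ell(w^*,Z')-\|V\|^2. \tag{4}$$

For $A\succeq0$ and arbitrary matrices $X,Y,Z$, completing squares gives
$$\operatorname{tr}X^\dagger AX\ge2\operatorname{Re}\operatorname{tr}X^\dagger AZ-\operatorname{tr}Z^\dagger AZ,$$
$$2\operatorname{Re}\operatorname{tr}X^\dagger Y+\|(I-X)r^{1/2}\|^2\ge2\operatorname{Re}\operatorname{tr}Y-\|Yr^{-1/2}\|^2 .$$
In the variational formula for $g_s(w^{(j)})$, apply the first inequality to $(1-t\alpha_j)w$ with $Z$, and to $t\alpha_ja_j$ with $Z'$. Then apply the second with $Y=(1-t\alpha_j)wZ+t\alpha_ja_jZ'$. We obtain
$$g_s(w^{(j)})\ge(1-t\alpha_j)\ell(w,Z)+t\,\ell(\alpha_ja_j,Z')-\|U+t(V_j-\alpha_jU)\|^2 .$$
Sum over $j$, and use (4) and $2\operatorname{Re}\langle U,V-U\rangle\le\|V\|^2-\|U\|^2$. This gives, for every $s>0$,
$$\Delta_s\le t^2\sum_j\|V_j-\alpha_jU\|^2\le2t^2\Big(\sum_j\|V_j\|^2+\|U\|^2\Big). \tag{5}$$
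Apply Lemma 2 to each $\alpha_ja_j\preceq w^*$ and to $w\preceq w$. Since $\sum_j\alpha_j=\operatorname{tr}w=1$, we get $\int_{s>t}\Delta_s\,d\nu\le8t^2M(t)$. ∎

### 2.3 Convergence Rate

A one-step inequality leads to a rate by a standard recurrence. The proofs of the next lemma and of the propositions are in the supplementary material.

**Lemma 4.** *Run Algorithm 1 on a function $F$. Suppose that, for a number $c$ and a nonincreasing function $\Lambda\ge0$,*
$$\sum_{j=1}^m\big(F(w^{(j)})-F(w)\big)\le-t(F(w)-c)+t^2\Lambda(t)$$
*for all $w\in W$ and $t\in(0,1]$. Then for $k\ge2m$,*
$$F(w_k)-c\le\frac{4m}k\Lambda\Big(\frac mk\Big)+\Big(\frac{2m}k\Big)^2(F(w_0)-c)_++\bar\epsilon_k .$$

Lemmas 3 and 4 give our first main result.

**Theorem 1.** *Let $f$ be a Petz divergence as in Section 2.1, and let $S$ be any set of density matrices. For every $m$, every $w^*\in W_m$ and every $k\ge2m$, Algorithm 1 satisfies*
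$$f(w_k)-f(w^*)\le48R\Big(\frac mk\Big)+\Big(\frac{2m}k\Big)^2\big(f(w_0)-f(w^*)\big)_++\bar\epsilon_k .$$

The algorithm does not need to know $m$. Since $W=W_{n^2}$ by Carathéodory's theorem, we also get a bound against the global optimum, with no lower bound on any eigenvalue.

**Corollary 1.** *Let $0<p<1$. An exact run on $-\operatorname{tr}w^p\rho^{1-p}$ satisfies, for $k\ge2m$,*
$$\operatorname{tr}w_k^p\rho^{1-p}\ge\sup_{w\in W_m}\operatorname{tr}w^p\rho^{1-p}-48(1-p)(m/k)^p-4(m/k)^2 .$$

Section 4 shows that the exponent $p$ is sharp. The next result shows that the slow rate requires both noncommutativity and a target outside $W_m$. It also separates the two usual matrix versions of the Hellinger affinity: the fidelity has rate $O(m/k)$, while $\operatorname{tr}\sqrt w\sqrt\rho$ has rate $\sqrt{m/k}$.

**Proposition 1.** *Consider an exact run, $w^*\in W_m$ and $k\ge2m$.*

*(a) Let $f$ be a bounded Petz divergence. If $\rho$ and the atoms all commute, or if $w^*=\rho$, then $f(w_k)-f(w^*)\le18Bm/k$.*

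*(b) Let $f(w)=-\operatorname{tr}(\rho^{1/2}w\rho^{1/2})^{1/2}$. For any $\rho$ and $S$, $f(w_k)-f(w^*)\le6m/k$.*

### 2.4 A Non-equivalence Result

The equivalence theorem of Ye and Bartlett (2017) loses a term proportional to the curvature. No version of it can transfer Theorem 1 to FW.

**Proposition 2.** *For every continuous, operator convex, non-affine $\varphi$ on $[0,\infty)$, there is $c_\varphi>0$ with the following property. For every $k$ there are diagonal atoms, a target and a starting atom for which exact Jones reaches the optimum in one step, while exact FW has error at least $c_\varphi$ after $k$ steps. This holds for any step sizes, even if all weights are re-optimized.*

## 3 Approximate Greedy Optimization of the Trace Distance

In this section $\rho$ and $S$ are arbitrary, and
$$f(w)=\tfrac12\|\rho-w\|_1=\max_{0\preceq T\preceq I}\operatorname{tr}T(\rho-w).$$
Greedy steps can stall on nonsmooth norms (Donahue et al., 1997). We therefore smooth the maximum, following Nesterov (2005), with a penalty weighted by the target:
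$$f_\theta(w)=\max_{0\preceq T\preceq I}\Phi(T,w),\qquad\Phi(T,w)=\operatorname{tr}T(\rho-w)-\theta\operatorname{tr}\rho T^2 .$$
In every dimension, $f-\theta\le f_\theta\le f$.

**Theorem 2.** *Run Algorithm 1 on $f_\theta$, where $0<\theta\le1$. For every $w^*\in W_m$ and $k\ge2m$,*
$$f(w_k)-f(w^*)\le\theta+\frac{32m}{\theta k}+\Big(\frac{2m}k\Big)^2+\bar\epsilon_k .$$
*In particular, for $\theta=\min(1,6\sqrt{m/k})$,*
$$\tfrac12\|\rho-w_k\|_1\le\inf_{w\in W_m}\tfrac12\|\rho-w\|_1+12\sqrt{m/k}+\bar\epsilon_k .$$

Each candidate step has its own maximizing matrix $T_j$. If these were diagonal, we could combine them by taking their entrywise minimum. Two Hermitian matrices, however, have a greatest lower bound only when they are comparable (Kadison, 1951). We first construct an approximate minimum, using an idea related to the parallel sum of Anderson and Duffin (1969), and then prove the theorem.

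**Lemma 5.** *Let $T_0,\dots,T_m\succeq0$, $v=\sum_{j=1}^m\operatorname{tr}\rho(T_j-T_0)^2$ and $\delta>0$. There is a Hermitian $T$ with $-\delta I\preceq T\preceq T_j$ for $j=1,\dots,m$, and*
$$\operatorname{tr}\rho T\ge\operatorname{tr}\rho T_0-\sqrt v-v/\delta .$$

*Proof.* Put $G_j=T_j+\delta I$, $D_j=T_j-T_0$, $H=\sum_jD_j^2$ and $Y=H^{1/2}+H/\delta$. Operator monotonicity of the square root gives $-D_j\preceq|D_j|\preceq H^{1/2}$. Since $G_0=G_j-D_j$ and $G_j^{-1}\preceq I/\delta$,
$$G_0G_j^{-1}G_0=G_0-D_j+D_jG_j^{-1}D_j\preceq G_0+Y .$$
Inverting shows that $G:=G_0(G_0+Y)^{-1}G_0$ satisfies $0\preceq G\preceq G_j$. Also,
$$G=G_0-Y+Y(G_0+Y)^{-1}Y\succeq G_0-Y .$$
Take $T=G-\delta I$. By Cauchy-Schwarz, $\operatorname{tr}\rho Y\le\sqrt v+v/\delta$. ∎

*Proof of Theorem 2.* Let $T_0$ maximize $\Phi(\cdot,w)$, and let $T_j$ maximize $\Phi(\cdot,w^{(j)})$. Put $v_j=\operatorname{tr}\rho(T_j-T_0)^2$ and $v=\sum_jv_j$. Since $\Phi$ is quadratic in $T$, first-order optimality of $T_0$ gives $\Phi(T_j,w)\le f_\theta(w)-\theta v_j$. Since $\Phi$ is affine in $w$,
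$$f_\theta(w^{(j)})\le(1-t\alpha_j)\big(f_\theta(w)-\theta v_j\big)+t\alpha_j\operatorname{tr}T_j(\rho-a_j).$$
Summing over $j$,
$$\sum_j\big(f_\theta(w^{(j)})-f_\theta(w)\big)\le-tf_\theta(w)-(1-t)\theta v+t\sum_j\alpha_j\operatorname{tr}T_j(\rho-a_j). \tag{6}$$

Take $T$ from Lemma 5. We have $\operatorname{tr}T_j\rho\le\operatorname{tr}T_0\rho+\sqrt v$ and $\operatorname{tr}T_ja_j\ge\operatorname{tr}Ta_j$. Hence
$$\sum_j\alpha_j\operatorname{tr}T_j(\rho-a_j)\le\operatorname{tr}T(\rho-w^*)+2\sqrt v+v/\delta .$$
The spectrum of $T$ lies in $[-\delta,1]$ and $\operatorname{tr}(\rho-w^*)=0$. So $\operatorname{tr}T(\rho-w^*)\le(1+\delta)f(w^*)\le f(w^*)+\delta$. Taking the infimum over $\delta$ bounds the last sum in (6) by $f(w^*)+4\sqrt v$.

For $t\le1/2$ we have $4t\sqrt v-\theta v/2\le8t^2/\theta$, and therefore
$$\sum_j\big(f_\theta(w^{(j)})-f_\theta(w)\big)\le-t\big(f_\theta(w)-f(w^*)\big)+8t^2/\theta .$$
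This also holds for $t>1/2$, because the last sum in (6) is at most $1$ and $t\le8t^2/\theta$.

Apply Lemma 4 with $F=f_\theta$, $c=f(w^*)$ and $\Lambda=8/\theta$. Since $f\le f_\theta+\theta$ and $f_\theta\le1$, the first claim follows. The second follows by substitution when $k\ge36m$, and is trivial otherwise. ∎

## 4 Complexity Lower Bounds

We now take the input to be an integer $m$, a target and a finite dictionary, with rational entries. An algorithm returns a list of atoms and their weights. Its *error* is $f(w)-\min_{W_m}f$.

**Theorem 3.** *Assume P ≠ NP, and fix an integer $C\ge1$. No polynomial-time algorithm returning at most $Cm$ atoms can guarantee error less than*

*(a) $R(1/C)/84$, for any fixed bounded Petz divergence with non-affine $\varphi$;*

*(b) $1/(48\sqrt C)$, for the trace distance;*

*(c) $1/8$, for $f(w)=D(\rho\|w)$, even on inputs with $0\le f\le1$ on $W$.*

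For a finite dictionary and a bounded convex objective, a step of Algorithm 1 can be done to inverse-polynomial accuracy by a grid search over $\eta$ for each atom. It takes polynomial time whenever the objective can be evaluated efficiently, as for $f_\theta$ or for $\varphi=-x^p$ with rational $p$. Thus (b) matches Theorem 2 up to a universal constant. Part (a) matches Theorem 1 up to a universal constant once $C$ is large in terms of $\varphi$, because $R(t)\ge t\gamma(1)$ for $t\le1$.

**Label cover.** An instance is a bipartite graph with edge set $E$, label sets $\Sigma_1,\Sigma_2$ for the two sides, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label.

We use the following result (Arora et al., 1998; Raz, 1998; for biregularity, Feige, 1998). For every $\delta>0$ there are fixed label sets for which it is NP-hard to distinguish satisfiable biregular instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges. Its use for covering and sparse linear problems, including the random decoding below, is standard (Lund and Yannakakis, 1994; Arora et al., 1997).

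We may assume the graph is regular. If the sides have sizes $n_1$ and $n_2$, make $n_2$ copies of each left vertex and $n_1$ copies of each right vertex, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimum is unchanged. Let $m$ be the number of vertices and $r$ the degree, so $|E|=mr/2$.

**The matrices.** Fix $x,y>0$ with rational square roots and $L=x+y\ge1$. Each edge gets its own block, with orthonormal basis $u_0$ and $(u_b)_{b\in\Sigma_2}$. There is one extra coordinate. In each block put
$$\psi_b^\pm=\sqrt x\,u_0\pm\sqrt y\,u_b .$$
The target equals $u_0u_0^\dagger/(L|E|)$ in each block, and $1-1/L$ on the extra coordinate.

There is one atom for each vertex and label. It equals $\psi\psi^\dagger/(Lr)$ in the block of each incident edge $e$, and vanishes elsewhere. Here $\psi=\psi^+_{\pi_e(\sigma)}$ for a left label $\sigma$, and $\psi=\psi_b^-$ for a right label $b$. All these matrices have trace one.

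Write the block of a mixture $w$ at $e$ as $A_e/(L|E|)$. For every mixture,
$$\frac1{|E|}\sum_eu_0^\dagger A_eu_0=x. \tag{7}$$
If the instance is satisfiable, the uniform mixture $w^*$ of the $m$ atoms of a satisfying labeling has
$$A_e=x\,u_0u_0^\dagger+y\,u_bu_b^\dagger, \tag{8}$$
where $b$ is the right label of $e$.

Given a list of atoms, call an edge *unmatched* if at most $4C$ listed atoms touch it, and no pair $\psi_b^+,\psi_b^-$ occurs in its block. Call the list *scattered* if at least a quarter of the edges are unmatched.

**Lemma 6.** *Let $C\ge1$ be real. In each case of Theorem 3, the parameters can be chosen independently of the instance (with a modification of the matrices in case (c)) so that the following holds. On a satisfiable instance, $f(w)-f(w^*)$ is at least the stated bound for every mixture $w$ of a scattered list.*

*Proof.* On an unmatched edge, $A_e=\sum_bc_b\psi_b^{s_b}(\psi_b^{s_b})^\dagger$, where $c_b\ge0$, $s_b=\pm1$, and $b$ ranges over at most $4C$ labels. The vector $u_0-\sqrt{x/y}\sum_bs_bu_b$ lies in the kernel of $A_e$. So if $\Pi_e$ denotes the projection onto $\ker A_e$,
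$$\zeta:=\frac1{|E|}\sum_e\|\Pi_eu_0\|^2\ge\frac1{4(1+4Cx/y)}. \tag{9}$$

(a) Normalize $\varphi(0)=\varphi'(\infty)=0$. Choose $x\ge1/C$ with a rational square root and $\gamma(x)\ge M(1/C)/2$. Let $y=\max(1,x)$. Then $L\le2y$ and $Cx/y\ge1$. By (9), $\zeta\ge\zeta_0:=y/(20Cx)$, and $\zeta_0\le1/20$.

Pick a uniformly random edge, and then an eigenvalue $\xi$ of $A_e$ according to the spectral measure of $u_0$. Then $f(w)=\mathbb E\varphi(\xi)/L$, $\mathbb E\xi=x$ and $\Pr(\xi=0)=\zeta$. By (8), $f(w^*)=\varphi(x)/L$.

Let $h(z)=\varphi(z)/z$, so that $h'(z)=\gamma(z)/z\ge0$. Jensen's inequality on the event $\xi>0$ gives
$$\mathbb E\varphi(\xi)\ge x\,h\Big(\frac x{1-\zeta}\Big)\ge x\,h\big(x(1+\zeta_0)\big).$$
The function $z\gamma(z)$ has derivative $z\varphi''(z)\ge0$, so $h'(z)\ge x\gamma(x)/z^2$ for $z\ge x$. Integrating,
$$f(w)-f(w^*)\ge\frac xL\,\gamma(x)\frac{\zeta_0}{1+\zeta_0}\ge\frac{\gamma(x)}{42C}\ge\frac{R(1/C)}{84}.$$

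(b) Take $x=y=1$. Let $\tau_e=\operatorname{tr}(u_0u_0^\dagger-A_e)_+$ and $q_e=u_0^\dagger A_eu_0$. Then
$$f(w)=\frac12+\frac1{2|E|}\sum_e\tau_e,\qquad f(w^*)=\frac12 .$$
Every edge satisfies $\tau_e\ge\max(0,1-q_e)$, that is, $2\tau_e\ge1-q_e+|1-q_e|$.

On an unmatched edge with $q_e>0$, we have $\sum_bc_b=q_e$, so $\|c\|_2\ge q_e/(2\sqrt C)$. The unit vector $z=(u_0-\sum_bs_bc_bu_b/\|c\|_2)/\sqrt2$ satisfies
$$2z^\dagger A_ez=\sum_bc_b\Big(1-\frac{c_b}{\|c\|_2}\Big)^2\le q_e-\|c\|_2 .$$
Hence $2\tau_e\ge1-q_e+\|c\|_2$. On every unmatched edge, therefore,
$$2\tau_e-(1-q_e)\ge\max\Big(|1-q_e|,\frac{q_e}{2\sqrt C}\Big)\ge\frac1{1+2\sqrt C}\ge\frac1{3\sqrt C}.$$
By (7), $1-q_e$ has average zero. So $\tau_e$ has average at least $1/(24\sqrt C)$, as required.

(c) Take $x+y=1$ with $x/y\le1/(16C)$, so that $\zeta\ge1/5$. For an integer $J\ge1$ let $\delta=2^{-J}$. Replace the target and each atom $d$ by
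$$\tfrac1J\rho\oplus\big(1-\tfrac1J\big)\qquad\text{and}\qquad\tfrac1J\big((1-\delta)d+\delta\rho\big)\oplus\big(1-\tfrac1J\big).$$
In terms of the original matrices, the objective is $D(\rho\|w_\delta)/J$, where $w_\delta=(1-\delta)w+\delta\rho$. Since $w_\delta\succeq\delta\rho$, operator monotonicity of the logarithm shows that it lies in $[0,\ln2]$. Likewise $w^*_\delta\succeq x\rho$, so its value at $w^*$ is at most $\ln(1/x)/J$.

The projection $\Pi=\bigoplus_e\Pi_e$ has $\operatorname{tr}\Pi\rho=\zeta$ and $\operatorname{tr}\Pi w_\delta=\delta\zeta$. Relative entropy does not increase under the measurement $(\Pi,I-\Pi)$ (Lindblad, 1975). Hence
$$D(\rho\|w_\delta)\ge\zeta\ln(1/\delta)+(1-\zeta)\ln(1-\zeta)\ge\tfrac15J\ln2-1 .$$
The gap is at least $\frac15\ln2-(1+\ln(1/x))/J$, which exceeds $1/8$ for large $J$. ∎

*Proof of Theorem 3.* Use label cover with soundness $1/(16C^2)$. We claim that on a no-instance every list of at most $Cm$ atoms is scattered.

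An edge is touched by at most $2C$ listed atoms on average, so at least half the edges are touched by at most $4C$. Give each vertex an independent uniformly random label among its listed ones, or any label if it has none. An edge touched by at most $4C$ atoms whose block contains a pair $\psi_b^\pm$ is satisfied with probability at least $1/(4C^2)$. By soundness, at most a quarter of all edges are of this kind. This proves the claim.

On a satisfiable instance, Lemma 6 shows that an algorithm with the stated guarantee returns a list that is not scattered. The matrices can be built, and the unmatched edges counted, in polynomial time. Such an algorithm would therefore decide the label cover problem. ∎

For Jones' algorithm itself, no complexity assumption is needed.

**Proposition 3.** *Consider a bounded Petz divergence with non-affine $\varphi$. For even $m$ and $k\ge m$, there are an instance and an exact run of Algorithm 1, with suitably broken ties, whose $k$-th iterate has error at least $R(m/(k+1))/84$.*

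## 5 Conclusion

For mixtures of density matrices, positivity of the atoms can replace bounded curvature in the analysis of Jones' algorithm, but not in that of FW. Unless P = NP, the resulting trade-off between sparsity and error has the optimal order for every bounded Petz divergence and, after smoothing, for the trace distance.

Several questions remain. We have not proved matching lower bounds for unbounded divergences such as $D(w\|\rho)$, or for the fidelity. The rates for the other sandwiched Rényi divergences are not determined here. It would also be useful to have stochastic versions that see the target only through measurements.

## Supplementary Material

**Proof of Lemma 4.** Let $e_i=F(w_i)-c$. The best of the $m$ candidates is at least as good as their average, so for every $t\in(0,1]$,
$$e_{i+1}\le(1-t/m)e_i+t^2\Lambda(t)/m+\epsilon_i .$$
For $i<k$ take $q=i+2m$ and $t=2m/q$. Since $k\ge2m$, we have $t\ge m/k$. Multiplying by $q(q-1)$ gives
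$$q(q-1)e_{i+1}\le(q-1)(q-2)e_i+4m\Lambda(m/k)+q(q-1)\epsilon_i .$$
These inequalities telescope. With $N=k+2m-1$,
$$N(N-1)e_k\le4m^2(e_0)_++4mk\Lambda(m/k)+N(N-1)\bar\epsilon_k .$$
The claim follows because $N(N-1)\ge k^2$. ∎

**Proof of Proposition 1.** (a) The perturbation after Lemma 1 preserves both hypotheses, so in the one-step inequality we may assume $\rho\succ0$. We use (5) for all $s$. Blockwise, $\mu^2z^2/(s\lambda)\le\mu z$, so $\|U\|^2\le g_s(w)\le s/(1+s)$. The same bound holds for $\|V\|^2$.

If all the matrices commute, the $V_j$ are nonnegative diagonal matrices in a common basis. Hence $\sum_j\|V_j\|^2\le\|V\|^2$.

If $w^*=\rho$, then $Z'=\frac s{1+s}I$. For $0\preceq A\preceq\rho$ we have $A^{1/2}\rho^{-1}A^{1/2}\preceq I$, and so $\operatorname{tr}A\rho^{-1}A\le\operatorname{tr}A$. Hence $\sum_j\|V_j\|^2\le s/(1+s)^2$.

In both cases $\Delta_s\le4t^2s/(1+s)$, so Lemma 4 applies with $\Lambda=4B$. The initial error is at most $B$, and $16Bm/k+4B(m/k)^2\le18Bm/k$.

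(b) Let $F=-f$, defined by the same formula on all positive semidefinite matrices. It is concave, homogeneous of degree $1/2$, and lies in $[0,1]$ on $W$. For $X\succ0$ and $A\succeq0$,
$$\operatorname{tr}\sqrt{X+A}-\operatorname{tr}\sqrt X=\frac12\int_0^1\operatorname{tr}A(X+uA)^{-1/2}du ,$$
which is nonincreasing in $X$ by operator monotonicity. By continuity, $F(X+A)-F(X)$ is nonincreasing in $X\succeq0$. So the fidelity does have diminishing returns, and
$$\sum_j\big(F(w^{(j)})-F((1-t\alpha_j)w)\big)\ge\sum_j\big(F(w+t\alpha_ja_j)-F(w)\big)\ge F(w+tw^*)-F(w).$$
Concavity and homogeneity give
$$F(w+tw^*)\ge\sqrt{1-t}\,F(w)+tF(w^*),$$
$$\sum_j\big(F((1-t\alpha_j)w)-F(w)\big)\ge(\sqrt{1-t}-1)F(w).$$
Adding these and using $2\sqrt{1-t}\ge2-t-t^2$, we get
$$\sum_j\big(F(w^{(j)})-F(w)\big)\ge t\big(F(w^*)-F(w)\big)-t^2 .$$
Apply Lemma 4 to $f$ with $\Lambda=1$. ∎

**Proof of Proposition 2.** Let $n=2(k+1)$ and $\rho=I/n$, and let $u_1,\dots,u_n$ be the standard basis. The atoms are $\rho$ and $d^i=(\rho+u_iu_i^\dagger)/2$ for $i\le n$. Start from $d^1$. For diagonal $w$ we have $f(w)=\frac1n\sum_i\varphi(nw_{ii})$. The integral representation shows that a non-affine $\varphi$ is strictly convex on $(0,\infty)$. Jones' algorithm reaches the optimum $\rho$ in one step.

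Suppose $w$ is a mixture of at most $k+1$ of the $d^i$. Then $nw_{ii}=1/2$ for at least half of the indices, and the diagonal of $G=\nabla f(w)$ is not constant. Since
$$\langle G,d^i-\rho\rangle=\tfrac12\big(G_{ii}-\tfrac1n\operatorname{tr}G\big),$$
some $d^i$ is strictly preferred to $\rho$. By induction, FW never selects $\rho$ in its first $k$ steps. Subtracting the tangent of $\varphi$ at $1$ gives
$$f(w_k)-f(\rho)\ge\tfrac12\big(\varphi(\tfrac12)-\varphi(1)+\tfrac12\varphi'(1)\big)=:c_\varphi>0 .\qquad∎$$

**Proof of Proposition 3.** Use the matrices of Lemma 6(a) with $C=(k+1)/m$. Let the graph be a perfect matching on $m$ vertices, with labels $1,\dots,k+2$ and identity maps. Keep all left atoms, but only those right atoms with label $1$. The dictionary still contains the atoms of the mixture $w^*$ given by the all-ones labeling.

Start from a left atom with label $2$. Suppose label $1$ has not been used before step $i<k$. Every block then has an unused label $b\ne1$. In that block, a signed exchange of $u_1$ and $u_b$ fixes $\rho$ and $w_i$, and maps either chosen vector $\psi_1^\pm$ to $\psi_b^+$. By unitary invariance of the divergence, an atom with label $1$ is never strictly better than the atom with label $b$.

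Hence some exact run avoids label $1$ for $k$ steps. Its list has at most $Cm$ atoms and contains no pair $\psi_b^\pm$. At least half the edges are touched by at most $4C$ of these atoms, so the list is scattered, and Lemma 6(a) applies. ∎
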